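# Linear Separation with Inverse Polynomial $L_qL_p$ Margins Is P-Complete

Claude

*Autonomous unpublished manuscript*

## Abstract

We prove that linear separation is P-complete under logspace reductions even when separable inputs are promised to have an inverse polynomial $L_qL_p$ margin. This holds for every pair of dual norms. Hence, unless $\mathrm P\subseteq\mathrm{RNC}$, no learner that outputs a linear separator can run on polynomially many processors in time polylogarithmic in the dimension, the inverse margin and the inverse error. For the $L_\infty L_1$ margin the reduction is nearly lossless: a circuit of size $N$ and depth $D$ becomes a data set of polynomial size with margin $\Omega(1/(D\log^2N))$. As a result, the known $\tilde O(1/\gamma)$ parallel time for $L_\infty L_1$ margin $\gamma$ can be improved by a power of $\gamma$ if and only if circuit evaluation can be sped up by a power of the depth.

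## 1 INTRODUCTION

A large margin makes linear classification easier in two ways: fewer examples are needed, and simple iterative algorithms find a separator quickly. For dual exponents $p,q\in[1,\infty]$, the $L_qL_p$ margin of a weight vector $w$ on a labeled data set $\mathbf X$ is

$$\gamma_{q,p}(\mathbf X,w)=\min_{(x,y)\in\mathbf X}\frac{y\,(w\cdot x)}{\|w\|_q\|x\|_p}.$$

Balcan and Berlind (2014) studied the statistical benefit over this whole family and showed that the $L_\infty L_1$ margin can be the most useful member. Their learner solves a convex program to find a separator. This paper is about the computational benefit.

Margin-based algorithms run for a number of rounds polynomial in $1/\gamma$, each round depending on the last. Long and Servedio (2013) asked whether this is necessary. Can a halfspace with Euclidean margin $\gamma$ be learned to error $\epsilon$ by polynomially many processors in time polylogarithmic in the dimension, $1/\gamma$ and $1/\epsilon$? The P-completeness of linear programming does not answer the question, even for learners that must output a halfspace, because the classical hard instances have exponentially small margins.

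We show that inverse polynomial margins already capture all of P. Our main result (Theorem 1) is a logspace reduction that turns a circuit of size $N$ and depth $D$ into a data set with

$$\gamma_{\infty,1}=\Omega\!\left(\frac1{D\log^2N}\right)$$

such that every consistent separator reveals the output of the circuit. P-completeness follows for every $p$ (Theorem 2). Unless $\mathrm P\subseteq\mathrm{RNC}$, this answers the question of Long and Servedio negatively for proper learners, meaning those that output a weight vector. It also gives P-hardness, at inverse polynomial accuracy, of zero-sum games, packing linear programs, soft-margin SVMs and regularized logistic regression.

For $L_\infty L_1$ margins we get more. An algorithm of Sherman (2017) finds a separator in $\tilde O(1/\gamma)$ rounds, so the inverse margin and circuit depth simulate each other. For each $0\le\theta<1$, separation takes parallel time $\tilde O(\gamma^{-\theta})$ if and only if circuits of depth $D$ can be evaluated in parallel time $\tilde O(D^\theta)$, in both cases with polynomially many processors (Theorem 3).

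The proof encodes each stage of the computation by a low-degree polynomial. The examples force a separator that gives the wrong output to take part in a search for its first wrong stage. For the data set to have polynomial size, the whole search must fit in $O(\log N)$ bits, so it cannot use a fresh random position of the encoding at each step. We instead run three searches, each at one fixed position. Where they first diverge, two of them disagree at a node that the third has reached on its own, which supplies the independence we need. A search tree of large degree with short fingerprints then keeps the record of each search to $O(\log N)$ bits.

### Related Work

Linear programming is P-hard (Dobkin et al., 1979), as are approximating its optimum (Serna, 1991; Megiddo, 1992) and solving positive linear programs exactly (Trevisan and Xhafa, 1998). Vitter and Lin (1992) used linear programming to show that halfspaces without a margin are hard to learn properly in parallel. These reductions rely on constraints holding exactly or to exponential precision. At the other extreme, positive linear programs can be approximated within $1+\epsilon$ in parallel time polynomial in $1/\epsilon$ and the logarithm of their size (Luby and Nisan, 1993). To our knowledge, P-completeness at inverse polynomial precision has not appeared in the literature.

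For Euclidean margins, Long and Servedio (2013) achieve parallel time $\tilde O(1/\gamma)$ and prove a lower bound for boosting. Karmarkar et al. (2026a,b) reduce the number of matrix-vector products to $\tilde O(\gamma^{-2/3})$ and improve the parallel depth. Lower bounds are known when the input is accessed through an oracle (Diakonikolas and Guzmán, 2020; Kornowski and Shamir, 2026; Wu and Fang, 2026). Our algorithms may read the entire input.

The closest techniques come from interactive proofs. Fortnow and Lund (1993) verify polynomial-time computations in polylogarithmic space. Feige and Kilian (1997) use binary search over arithmetized configurations in a refereed game. Kalai et al. (2016) derive hardness of linear programming over a fixed polytope from no-signaling proofs. Written as linear programs, these protocols have quasi-polynomial size. The logspace verifier of Goldwasser et al. (2015) receives polynomially long messages, so its game does not have polynomial size either.

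We borrow the idea of a search from Feige and Kilian, low-degree extensions over small fields from Babai et al. (1991), and the sum-check protocol from Lund et al. (1992). Variables for conjunctions go back to Sherali and Adams (1990). Locating a first difference by fingerprints is standard in communication complexity (Nisan, 1993).

## 2 PRELIMINARIES

A data set $\mathbf X$ consists of $n$ nonzero points in $\mathbb Z^d$ with labels in $\{-1,1\}$. Rescaling a point does not change any margin, so we also use rational points. A vector $w$ *errs* on $(x,y)$ if $y(w\cdot x)\le0$, and it is *consistent* with $\mathbf X$ if it never errs. The margin of $\mathbf X$ is $\max_w\gamma_{q,p}(\mathbf X,w)$. Since $\|w\|_q\le d^{1/q}\|w\|_\infty$ and $\|x\|_p\le\|x\|_1$, every consistent $w$ satisfies

$$\gamma_{q,p}(\mathbf X,w)\ge d^{-1/q}\,\gamma_{\infty,1}(\mathbf X,w).\tag{1}$$

When a margin bound $\gamma$ is part of an input, $1/\gamma$ is an integer written in unary. Parallel algorithms are uniform Boolean circuits or PRAMs with logarithmic word size; the choice affects only polylogarithmic factors. The notation $\tilde O$ hides factors polylogarithmic in the input length.

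A *circuit* has $N$ gates, each a constant or the NAND of two earlier gates. Computing the value of its output gate $o$ is P-complete (Ladner, 1975; Greenlaw et al., 1995). We assume that $N\ge16$, that some gate $e$ is the constant 1, and that we are given a bound $1\le D\le N$ on the depth.

### 2.1 Encoding a Circuit by Polynomials

Let $\ell=\lceil\log_2N\rceil$ and $B=\lceil\sqrt\ell\,\rceil$. Let $m$ and $h$ be the least positive integers with $B^m\ge N$ and $B^h\ge D$, and put $T=B^h$. Then $h\le m\le\ell$ and $D\le T\le BD$. Let $\mathbb F$ be a prime field whose size $Q$ satisfies
$$500m^2B^2\le Q\le1000m^2B^2.$$
Because $\log Q=O(\log B)$, we have

$$B=O(m),\qquad m\log Q=O(\log N).\tag{2}$$

Let $H=\{0,\dots,B-1\}\subset\mathbb F$. After adding constant gates, identify the set of gates with $H^m$. Let $x_0(g)$ be the value of $g$ if $g$ is constant and $0$ otherwise, and define
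$$x_{t+1}(g)=\alpha_g+\beta_g\,x_t(g')\,x_t(g'').$$
For a NAND gate, $g'$ and $g''$ are its inputs and $(\alpha_g,\beta_g)=(1,-1)$. For a constant gate, $\alpha_g$ is its value, $\beta_g=0$ and $g'=g''=g$. Then $x_T(o)$ is the output of the circuit.

Let $\delta_g:\mathbb F^m\to\mathbb F$ be the polynomial of degree less than $B$ in each variable that is $1$ at $g$ and $0$ on the rest of $H^m$. For $u,v\in\mathbb F^m$, set
$$f_t(u)=\sum_g\delta_g(u)\,x_t(g),\qquad F_t(u,v)=f_t(u)f_t(v).$$
We call $r=(u,v)\in\mathbb F^{2m}$ a *position*. The output of the circuit is $\omega=F_T(o,o)$.

**Definition.** A *linear probe at time $t$* is one of the expressions
$$F_t(u,v)=\sum_{g_1,g_2}\delta_{g_1}(u)\,\delta_{g_2}(v)\,F_t(g_1,g_2),$$
$$G_t(u)=\sum_g\delta_g(u)\big(\alpha_gF_t(e,e)+\beta_gF_t(g',g'')\big).$$

The value of $G_t(u)$ is $f_{t+1}(u)$, so

$$F_{t+1}(u,v)=G_t(u)\,G_t(v).\tag{3}$$

Each linear probe has the form $\psi=\sum_{\zeta\in H^{2m}}\lambda(\zeta)F_t(\zeta)$. Extend $\lambda$ to a polynomial of degree less than $B$ in each variable. It can be evaluated in logarithmic space from the wiring of the circuit. For $s\in\mathbb F^i$ with $0\le i\le2m$, define the *partial sum*
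$$\psi_s=\sum_{\zeta\in H^{2m-i}}\lambda(s,\zeta)\,F_t(s,\zeta).$$
For the empty string $s$ we identify $\psi_s$ with $\psi$. If $i<2m$, then $\xi\mapsto\psi_{s\xi}$ is a polynomial of degree less than $2B$ whose sum over $H$ is $\psi_s$. If $i=2m$, then $\psi_s=\lambda(s)F_t(s)$.

## 3 HARDNESS OF SEPARATION

To obtain a margin from a system of valid inequalities, we relax each of them by some $\sigma>0$. The difficulty is that the relaxed system must still determine the output.

**Example 1. Gate variables are not enough.** Consider a chain of gates $g_{t+1}=g_t\wedge g_t$ with $g_0=1$. The usual constraints are $2w_t-1\le w_{t+1}\le w_t$. After relaxation they allow $w_t=\max\{0,1-(2^t-1)\sigma\}$, which reaches the wrong value $0$ in about $\log_2(1/\sigma)$ steps.

### 3.1 The Data Set

Arrange time in a complete $B$-ary tree of height $h$. The root is $I_0=[0,T]$. An internal node $I$ is divided by equally spaced times $t_0<\dots<t_B$ into children $I^i=[t_{i-1},t_i]$, and the leaves are the intervals $[t,t+1]$. For a position $r$ and a seed $\xi\in\mathbb F$, the *fingerprint* of the child $I^i$ is

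$$\Phi_{I^i}(r,\xi)=\sum_{k=0}^{i-1}\xi^kF_{t_k}(r).\tag{4}$$

**Definition.** A *probe* is a linear probe, a partial sum or a fingerprint, regarded as a formal name. A *literal* is a statement $\psi=a$ or $\psi\ne a$, where $\psi$ is a probe and $a\in\mathbb F$. A *conjunction* is a set of literals, and $\wedge$ denotes union.

The coordinates of a weight vector will be conjunctions, and we write $w[C]$ for coordinate $C$. The target vector has $w^*[C]=1$ if $C$ is true of the actual computation and $w^*[C]=0$ otherwise. In particular $w^*[\emptyset]=1$.

The reduction cannot compute the values of the probes, so it tries all possibilities. Given a *guess* $\hat\psi\in\mathbb F$ for $\psi$, write $\psi^=$ and $\psi^{\ne}$ for the literals $\psi=\hat\psi$ and $\psi\ne\hat\psi$. For a node $I$ at level $j$ and seeds $\rho\in\mathbb F^j$, define the *path conjunction* $P_I(r,\rho)$ recursively by
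$$P_{I_0}(r)=F_0(r)^=\wedge F_T(r)^{\ne},$$
$$P_{I^i}(r,\rho\xi)=P_I(r,\rho)\wedge\Phi_{I^i}(r,\xi)^=\wedge F_{t_{i-1}}(r)^=\wedge F_{t_i}(r)^{\ne}.$$
Informally, it says that a search for the first wrong guess at position $r$ reaches $I$. For a triple of positions $\mathbf r=(r_1,r_2,r_3)$, let
$$U_I(\mathbf r,\rho)=P_I(r_1,\rho)\wedge P_I(r_2,\rho)\wedge P_I(r_3,\rho).$$

We now list schemes of inequalities. A *rule* is obtained from a scheme by fixing its parameters and assigning one guess to each probe that it mentions, subject to the stated side condition. Every such choice gives a rule. Throughout, $\mathbb E$ denotes a uniform average.

**Sum-check rules.** Let $\Gamma$ be empty or a path conjunction, let $\psi$ be a linear probe at time $t$, and let $C=\Gamma\wedge\psi^{\ne}$. The rules are

$$(1-2B/Q)\,w[C\wedge\psi_s^{\ne}]\le\mathbb E_\xi\,w[C\wedge\psi_{s\xi}^{\ne}]\qquad(s\in\mathbb F^i,\ i<2m),\tag{R1}$$

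$$w[C\wedge\psi_s^{\ne}]+w[C\wedge F_t(s)^=]\le w[C]\qquad(s\in\mathbb F^{2m}),\tag{R2}$$

$$w[C]\le w[\Gamma].\tag{R3}$$

In (R1) we require $\xi\mapsto\hat\psi_{s\xi}$ to be a polynomial of degree less than $2B$ whose sum over $H$ is $\hat\psi_s$. In (R2) we require $\hat\psi_s=\lambda(s)\hat F_t(s)$.

**Search rules.** For an internal node $I$, the rules are

$$\sum_{i=1}^B\mathbb E_\xi\,w[P_{I^i}(r,\rho\xi)]\le(1+B^2/Q)\,w[P_I(r,\rho)],\tag{R4}$$

$$w[U_I(\mathbf r,\rho)]\le\sum_{i=1}^Bw[U_{I^i}(\mathbf r,\rho\xi)]+\sum_{k=1}^{B-1}\sum_{(a,b,c)}w\big[P_I(r_a,\rho)\wedge F_{t_k}(r_b)^{\ne}\wedge F_{t_k}(r_c)^=\big].\tag{R5}$$

Here $(a,b,c)$ ranges over the six orderings of $(1,2,3)$. In both schemes, the guesses for the fingerprints of the children must be obtained by (4) from the guesses for the $F_{t_k}$.

**Boundary rules.** For a leaf $I=[t,t+1]$ and $r_2=(u_1,u_2)$, the rule is

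$$w[U_I(\mathbf r,\rho)]\le\sum_{k=1}^2w\big[P_I(r_1,\rho)\wedge G_t(u_k)^{\ne}\wedge F_t(r_3)^=\big],\tag{R6}$$

with side condition $\hat F_{t+1}(r_2)=\hat G_t(u_1)\hat G_t(u_2)$. At the root, the rules are

$$w[\omega^{\ne}]\le w[U_{I_0}(\mathbf r)]+\sum_{b=1}^3w[\omega^{\ne}\wedge F_T(r_b)^=],\tag{R7}$$

$$w[P_{I_0}(r)]\le w[\emptyset],\qquad w[\emptyset]\le w[\omega\ne0]+w[\omega\ne1].\tag{R8}$$

In (R7) the guesses for the $F_0(r_b)$ must be their true values, which the reduction can compute.

The coordinates are the conjunctions that occur in some rule. Write each rule as $c\cdot w\ge0$, where $c$ is its right side minus its left side, and set
$$\sigma=\frac1{400\,mT}.$$
The data set $\mathbf X$ consists of the basis vector $\mathbf e_\emptyset$ and the point $c+\sigma\mathbf e_\emptyset$ for each rule, all labeled $+1$.

### 3.2 Analysis

**Lemma 1.** *The data set $\mathbf X$ has size $N^{O(1)}$ and can be constructed in space $O(\log N)$.*

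*Proof.* A path conjunction has at most $3h+2$ literals. The guesses $\hat\psi_{s\xi}$ in (R1) are determined by $2B$ coefficients. The guesses for the children's fingerprints in (R4) and (R5) are determined by at most $3(B+1)$ other guesses. So a rule is specified by its scheme, a node, a time and $O(m+h+B)$ field elements. By (2), this is $O(\log N)$ bits.

Given such a description, checking the side condition and listing the terms and their literals requires only field arithmetic and sums over gates. Two conjunctions can be compared literal by literal, so we can index each coordinate by its first occurrence. All entries are multiples of $\sigma/Q$ of magnitude $O(B)$. Each of these steps takes logarithmic space. ∎

**Lemma 2.** *The vector $w^*$ satisfies every rule, and $\gamma_{\infty,1}(\mathbf X,w^*)\ge\sigma/(7B)$.*

*Proof.* Right sides are nonnegative, so we may assume that some conjunction on the left is true.

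In (R1), the guessed and true polynomials have different sums over $H$. They are therefore distinct, and they agree at fewer than $2B$ points. In (R2), the side condition makes the two conjunctions on the left mutually exclusive, and each implies $C$. Rules (R3) and (R8) are immediate.

In (R4), $P_I(r,\rho)$ is true, so there is a least $k\in\{1,\dots,B\}$ for which the guess for $F_{t_k}(r)$ is wrong. Children $i<k$ contribute $0$, and child $k$ contributes at most $1$. For $i>k$, the guessed and true fingerprints differ by a nonzero polynomial in $\xi$ of degree less than $B$. Each such child contributes at most $B/Q$.

In (R5), let $k\in\{1,\dots,B\}$ be least such that the guess for $F_{t_k}(r_b)$ is wrong for some $b$. If it is wrong for all three positions, then $U_{I^k}(\mathbf r,\rho\xi)$ is true, because the guesses at $t_0,\dots,t_{k-1}$ and hence the guessed fingerprints are right. Otherwise $k<B$ and the guess is right for some $r_c$. Taking $a$ to be the remaining index gives a true term in the double sum.

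In (R6), identity (3) shows that a wrong guess for $F_{t+1}(r_2)$ forces a wrong guess for $G_t(u_1)$ or $G_t(u_2)$. The other literals on the right belong to $U_I$. In (R7), either some $F_T(r_b)^=$ is true or $U_{I_0}(\mathbf r)$ is true.

Thus $w^*\cdot x\ge\sigma$ for every point $x$. Also $\|w^*\|_\infty=1$, and summing coefficients gives $\|x\|_1\le7B$. ∎

For the next three lemmas, fix any $w$ consistent with $\mathbf X$. Then $w[\emptyset]>0$, and we rescale so that $w[\emptyset]=1$. Every rule now holds for $w$ after adding $\sigma$ to its right side. We assume nothing else about the signs or sizes of the coordinates.

**In these lemmas, every guess is the true value of its probe.** The true values satisfy all side conditions, so the resulting rules are among those used to build $\mathbf X$. Put
$$\eta=1-(1-2B/Q)^{2m}\le\frac{4mB}Q,\qquad\kappa=(2m+2)\sigma\le4m\sigma.$$

**Lemma 3.** *If $\Gamma$ is empty or a path conjunction and $\psi$ is a linear probe at time $t$, then*
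$$\mathbb E_r\,w[\Gamma\wedge\psi^{\ne}\wedge F_t(r)^=]\le\eta\,w[\Gamma]+\kappa,$$
*where $\Gamma$ and $\psi$ are held fixed in the average.*

*Proof.* Let $C=\Gamma\wedge\psi^{\ne}$ and $A_i=\mathbb E_{s\in\mathbb F^i}\,w[C\wedge\psi_s^{\ne}]$, so that $A_0=w[C]$. Averaging (R1) gives $A_{i+1}\ge(1-2B/Q)A_i-\sigma$. Hence
$$A_{2m}\ge(1-\eta)\,w[C]-2m\sigma.$$
By (R2), the average in the statement is at most
$$w[C]-A_{2m}+\sigma\le\eta\,w[C]+(2m+1)\sigma.$$
Now apply (R3). ∎

Define the weight of one search at $I$, and of three searches together at $I$, by
$$\mu_I=\mathbb E_{r,\rho}\,w[P_I(r,\rho)],\qquad\tau_I=\mathbb E_{\mathbf r,\rho}\,w[U_I(\mathbf r,\rho)].$$

**Lemma 4.** *On every level of the tree, $\sum_I\mu_I\le2$.*

*Proof.* Let $S_j$ be the sum on level $j$. Rule (R8) gives $S_0\le1+\sigma$, and (R4) gives $S_{j+1}\le(1+B^2/Q)S_j+B^j\sigma$. Since $1+\sum_{j<h}B^j\le T$, we obtain
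$$S_j\le(1+B^2/Q)^h(1+T\sigma)\le\exp(1/500)\,(1+1/400)\le2.\qquad∎$$

**Lemma 5.** *If $b$ is the output of the circuit, then $w[\omega\ne b]<1/4$ and $w[\omega\ne1-b]>1/2$.*

*Proof.* Average (R5) over $\mathbf r$, $\rho$ and $\xi$. In each term of the double sum, $r_c$ is independent of $(r_a,r_b,\rho)$. So Lemma 3 applies with $\Gamma=P_I(r_a,\rho)$ and $\psi=F_{t_k}(r_b)$. For an internal node this gives
$$\tau_I\le\sum_{i=1}^B\tau_{I^i}+6(B-1)(\eta\mu_I+\kappa)+\sigma.$$
For a leaf, (R6) and Lemma 3 with $\psi=G_t(u_k)$ give
$$\tau_I\le2(\eta\mu_I+\kappa)+\sigma.$$

Add these inequalities over all nodes. Every $\tau_I$ cancels except that of the root. There are $T$ leaves and $(T-1)/(B-1)$ internal nodes, so Lemma 4 yields
$$\tau_{I_0}\le\big(12(B-1)h+4\big)\eta+8T\kappa+2T\sigma.$$
By (R7) and Lemma 3 with $\Gamma=\emptyset$,
$$w[\omega\ne b]\le\tau_{I_0}+3(\eta+\kappa)+\sigma\le(12Bh+3)\eta+(8T+3)\kappa+(2T+1)\sigma.$$
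Using $B,T\ge2$ and $h\le m$, this is at most
$$\frac{56m^2B^2}Q+41mT\sigma\le\frac{56}{500}+\frac{41}{400}<\frac14.$$
Finally, (R8) gives $w[\omega\ne1-b]>1-\sigma-1/4>1/2$. ∎

These lemmas give the main result.

**Theorem 1.** *There is a logspace algorithm that, given a circuit of size $N$ and a bound $D\le N$ on its depth, outputs a data set $\mathbf X$ of size $N^{O(1)}$ and a point $z$ with the following properties.*

1. *Some $w^*\in\{0,1\}^d$ has $\gamma_{\infty,1}(\mathbf X,w^*)=\Omega(1/(D\log^2N))$ and $|w^*\cdot z|=\|z\|_1/2$.*
2. *Every $w$ consistent with $\mathbf X$ has $w\cdot z>0$ if the circuit outputs $1$, and $w\cdot z<0$ if it outputs $0$.*

*Proof.* Take $z=\mathbf e_{\{\omega\ne0\}}-\mathbf e_{\{\omega\ne1\}}$. Lemma 1 gives the size and space bounds. Lemma 2 gives margin at least $1/(2800\,mB^2D)$, and $mB^2=O(\log^2N)$. Clearly $|w^*\cdot z|=1$ and $\|z\|_1=2$. The second property is Lemma 5. ∎

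**Theorem 2.** *Fix dual exponents $p,q\in[1,\infty]$. Given a data set and $1/\gamma$ in unary, it is P-complete under logspace reductions to distinguish data with $L_qL_p$ margin at least $\gamma$ from data with no consistent separator. A consistent separator for data with margin at least $\gamma$ can be found in NC if and only if $\mathrm P=\mathrm{NC}$.*

*Proof.* Linear programming solves both problems in polynomial time. For hardness, apply Theorem 1 with $D=N$. By (1), the $L_qL_p$ margin of $\mathbf X$ is at least $N^{-O(1)}$, and any consistent separator reveals the output. For the decision problem, add the example $(z,+1)$. If the output is $1$, then $w^*$ still has margin $N^{-O(1)}$. If it is $0$, then no consistent separator remains. ∎

### 3.3 Consequences

**Corollary 1.** *Fix $p$ and $q$. Suppose that a randomized parallel learner, given examples from any distribution on which the target has $L_qL_p$ margin at least $\gamma$, outputs with probability at least $2/3$ a weight vector with error at most $\epsilon$. Suppose that it uses $\mathrm{poly}(K)$ processors and $\mathrm{polylog}(K)$ time, where $K$ is the bit length of an example divided by $\gamma\epsilon$. Then $\mathrm P\subseteq\mathrm{RNC}$.*

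*Proof.* Repeat points of $\mathbf X$ until $n$ is a power of two, and run the learner on the uniform distribution over $\mathbf X$ with $\epsilon=1/(2n)$. With probability at least $2/3$ its output is consistent. Consistency can be checked in NC, and then Theorem 1 gives the output of the circuit. ∎

**Corollary 2.** *Each of the following problems is P-hard, with $1/\epsilon$, $C$ and $1/\nu$ given in unary.*

1. *Approximating the value of a zero-sum game with payoffs in $[-1,1]$ to additive error $\epsilon$.*
2. *Approximating the optimum of a packing linear program within a factor $1+\epsilon$.*
3. *For fixed $p$ and $q$, finding $w$ that minimizes, to additive error $1$, the soft-margin $L_qL_p$ SVM objective*
$$\|w\|_q+C\sum_i\max\{0,\,1-y^i(w\cdot x^i)/\|x^i\|_p\}.$$
4. *For points with $\|x^i\|_2\le1$, finding $w$ that minimizes, to additive error $\epsilon$, the logistic objective*
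$$\nu\|w\|_2^2+\frac1n\sum_i\ln\big(1+\exp(-y^i(w\cdot x^i))\big).$$

*Proof.* Normalize all points to have $L_1$ norm $1$, and let $\gamma\le1/2$ be the margin bound of Theorem 1.

(1) Let $A$ have the points of $\mathbf X$ and $z$ as its rows. The game with matrix $M=[A,-A]$ has value $v=\max_{\|w\|_1\le1}\min_i(Aw)_i$. This is at least $\gamma/d$ if the circuit outputs $1$, and it is $0$ otherwise.

(2) Add $2$ to every entry of $M$ to get a positive matrix $M'$. The packing program $\max\{\sum_iy_i:\ y\ge0,\ M'^\top y\le\mathbf 1\}$ has optimum $1/(v+2)$. The two cases differ by a factor of at least $1+\gamma/(2d)$.

(3) On $\mathbf X$, the vector $w^*/\gamma$ has objective at most $d/\gamma$. Any inconsistent vector has objective at least $C$. Take $C>d/\gamma+1$.

(4) Let $k=\lceil\log_2(10n)\rceil/\gamma$, $\nu=1/(10nk^2d)$ and $\epsilon=1/(10n)$. The vector $kw^*$ has objective at most $2/(10n)$. Any inconsistent vector has objective at least $(\ln2)/n>3/(10n)$. ∎

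## 4 THE PARALLEL TIME OF $L_\infty L_1$ MARGINS

Theorem 1 converts depth into inverse margin. The conversion in the other direction is due to Sherman (2017). The algorithm and the area-convexity argument below are his. We include a proof because we need the result for Boolean circuits, with rounding accounted for.

**Proposition 1 (Sherman).** *There are logspace-uniform Boolean circuits of polynomial size and depth $\tilde O(1/\gamma)$ that find a consistent separator for any data set with $L_\infty L_1$ margin at least $\gamma$.*

*Proof.* Notation in this proof is local. Multiply each point by its label, normalize it in $L_1$, and round its entries toward zero to $O(\log(d/\gamma))$ bits, with $L_1$ error at most $\gamma/8$. Let $A=(a_{ij})$ have these rows, and ignore zero columns. Some $w^*\in[-1,1]^d$ has $Aw^*\ge7\gamma/8$ in every coordinate.

Let $Z$ be the product of $[-1,1]^d$ and the probability simplex in $\mathbb R^n$. Define
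$$J(w,y)=(A^\top y,-Aw),\qquad R(w,y)=\sum_{i,j}|a_{ij}|\,y_iw_j^2+6\sum_iy_i\ln y_i.$$
The map $J$ is skew-symmetric, and $-6\ln n\le R\le1$ on $Z$.

*Area convexity.* Let $u,v,z\in Z$ have mean $(\bar w,\bar y)$, and put $S=\langle Ju,v\rangle+\langle Jv,z\rangle+\langle Jz,u\rangle$. We claim that

$$R(u)+R(v)+R(z)-3R(\bar w,\bar y)\ge\tfrac29|S|.\tag{5}$$

For a displacement $\Delta=(\Delta w,\Delta y)$ from the mean, write
$$\|\Delta\|^2=\sum_{i,j}|a_{ij}|\big(\bar y_i\,\Delta w_j^2+\Delta y_i^2/\bar y_i\big),$$
omitting rows with $\bar y_i=0$. For scalars $|w|\le1$ and $y>0$, the Hessian of $yw^2+6y\ln y$ dominates $\mathrm{diag}(y,2/y)$. At fraction $t$ of the way from the mean to any of the three points, $(1-t)\bar y_i\le y_i\le3\bar y_i$. Each row of $A$ has $L_1$ norm at most $1$ and $y\ln y$ is convex, so Taylor's formula bounds the left side of (5) below by
$$\tfrac13\big(\|\Delta_u\|^2+\|\Delta_v\|^2+\|\Delta_z\|^2\big).$$
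On the other hand, $S=3\langle J\Delta_u,\Delta_v\rangle$, so $|S|\le\frac32(\|\Delta_u\|^2+\|\Delta_v\|^2)$ by the AM–GM inequality. This proves (5).

*The iteration.* Let $R^*(g)=\max_{z\in Z}(\langle g,z\rangle-R(z))$, and let $\hat z(g)\in Z$ attain this maximum to within $\delta=\gamma/72$. Starting from $g=0$, repeat
$$u=\hat z(g),\qquad v=\hat z(g+\tfrac29Ju),\qquad g\leftarrow g+\tfrac19Jv.$$
In one step, let $\phi(z)=\langle g,z\rangle-R(z)-R^*(g)\le0$. For any $z\in Z$, inequality (5) and $\phi(u)\ge-\delta$ give
$$\phi(v)+\phi(z)\le\delta-\tfrac29|S|.$$
The choice of $v$ gives $\frac29\langle Ju,z-v\rangle\le\phi(v)-\phi(z)+\delta$. Since $\langle Jv,z\rangle=S+\langle Ju,z-v\rangle$, we conclude that
$$\phi(z)+\tfrac19\langle Jv,z\rangle\le\tfrac19S+\tfrac12\big(\phi(v)+\phi(z)+\delta\big)\le\delta.$$
So each step increases $R^*(g)$ by at most $\delta$.

Run $K\ge72(1+6\ln n)/\gamma$ steps, and let $(w,y)$ be the average of the points $v$. Testing $R^*(g)\le R^*(0)+K\delta$ at $(w^*,\mathbf e_i)$ gives
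$$y^\top Aw^*-(Aw)_i\le9(1+6\ln n)/K+9\delta\le\gamma/4.$$
Hence $(Aw)_i\ge5\gamma/8$ for all $i$, and $w$ is consistent with the unrounded data.

*Computing $\hat z$.* For $g=(g^w,g^y)$, the exact maximizer satisfies
$$y_i\propto\exp\Big(\tfrac16\Big(g^y_i-\sum_j|a_{ij}|w_j^2\Big)\Big),\qquad w_j=\mathrm{clip}_{[-1,1]}\Big(\frac{g^w_j}{2\sum_i|a_{ij}|y_i}\Big).$$
Changing $w$ by $\varepsilon$ in $L_\infty$ changes each $\ln y_i$ by at most $2\varepsilon/3$. The function $s\mapsto\mathrm{clip}(c\exp(-s))$ is 1-Lipschitz for every $c$. So the composite map $w\mapsto y\mapsto w$ contracts by a factor $2/3$ in $L_\infty$.

Logarithmically many applications therefore reach any inverse polynomial accuracy, even with inverse polynomial rounding in each application. The entries of $g$ are $O(K)$ and all denominators are sums of nonnegative terms, so floating point numbers of logarithmic length suffice. Round the result to a point of $Z$ on a fixed grid of inverse polynomial spacing, which keeps the updates of $g$ exact. Each step is then a uniform circuit of polylogarithmic depth. ∎

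**Theorem 3.** *For each $0\le\theta<1$, the following are equivalent for algorithms with polynomially many processors.*

1. *A consistent separator for data with $L_\infty L_1$ margin at least $\gamma$ can be found in time $\tilde O(\gamma^{-\theta})$.*
2. *Every circuit with a given depth bound $D$ can be evaluated in time $\tilde O(D^\theta)$.*

*Proof.* Assume (1). The reduction of Theorem 1 runs in polylogarithmic parallel time and produces data with $1/\gamma=O(D\log^2N)$. Find a separator $w$ and output the sign of $w\cdot z$.

Assume (2). Build the circuit of Proposition 1 with the data as its constants, and evaluate all of its output bits in parallel. ∎

## 5 DISCUSSION

Theorem 3 is a completeness result in the spirit of strict P-completeness (Condon, 1994). Up to logarithmic factors, the inverse $L_\infty L_1$ margin measures how much sequential computation a data set can contain. A better exponent than Sherman's would give a polynomial parallel speedup for every deep circuit.

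Our results have two limits. First, Corollary 1 concerns proper learners and uses inverse polynomial error. It does not rule out fast parallel learners that output other kinds of hypotheses, or proper learners that reach only constant error. Second, for $p>1$ inequality (1) loses a polynomial factor, so we obtain P-completeness but not the best exponent of $1/\gamma$. It would be interesting to know how that exponent varies between the Euclidean and $L_\infty L_1$ margins.
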